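# On-line Learning with an Adaptive Environment: The Power of Randomization Is Quadratic

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many errors randomization can save in on-line learning from counterexamples, that is, in exact learning with proper equivalence queries. The environment fixes the target concept in advance, and it sees each hypothesis before it chooses a counterexample.

We construct concept classes for which every deterministic learner makes $\Omega(n^2/\log n)$ errors, while a randomized learner makes an expected number of $O(n\log^4 n)$ errors. Both learners use only hypotheses from the class. The exponent 2 is optimal: a class that can be learned with $R$ expected errors can be learned deterministically with at most $R(2R+1)$ errors.

We also show that a polynomial gap, with exponent $3/2$, occurs even if the environment knows all future coin tosses of the learner.

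## 1 INTRODUCTION

We begin with the standard model for learning from counterexamples ([A], [L]). A concept class $\mathcal C\subseteq 2^X$ over a finite domain $X$ is known to the learner, and the environment selects a target $C_T\in\mathcal C$. In each round the learner outputs a hypothesis $H\in\mathcal C$. If $H\ne C_T$, the learner is charged one error and receives a counterexample $x\in H\triangle C_T$.

Formally, an *environment* $E$ for $C_T$ is a function that computes the counterexample from the current hypothesis and all earlier ones. For a deterministic learning algorithm $A$ let $\mathrm{Errors}(A,C_T,E)$ be the resulting number of errors, and set

$$\mathrm{LC}(\mathcal C):=\min_A\ \sup_{C_T,E}\ \mathrm{Errors}(A,C_T,E).$$

Maass [M] asked what the learner gains by tossing coins. He showed that $\ln|\mathcal C|$ expected errors suffice if the examples come from a sequence that is fixed in advance. This can be exponentially less than $\mathrm{LC}(\mathcal C)$. But such an environment cannot react to the hypotheses, so he went on to ask how much of the gain is due to randomization alone.

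A randomized learning algorithm $B$ is a probability distribution over deterministic algorithms $A$. There are two natural ways to let it face an environment that sees its hypotheses:

$$\text{RLC-AD}(\mathcal C):=\inf_B\ \sup_{C_T,E}\ \mathbf E_{A\sim B}\big[\mathrm{Errors}(A,C_T,E)\big],$$

$$\mathrm{RLC}(\mathcal C):=\inf_B\ \max_{C_T}\ \mathbf E_{A\sim B}\big[\sup_E\ \mathrm{Errors}(A,C_T,E)\big].$$

In the first definition the environment is *adaptive*. This is the usual setting for randomized algorithms that ask equivalence queries. In the second, which is the one studied in [M], it is *predictive*: it also knows the coin tosses that have not yet been used. Clearly

$$\text{RLC-AD}(\mathcal C)\le \mathrm{RLC}(\mathcal C)\le \mathrm{LC}(\mathcal C).$$

If arbitrary subsets of $X$ are allowed as hypotheses, randomization saves at most a factor 2, by an argument of Littlestone (see [M, Theorem 2.6]). For hypotheses from $\mathcal C$, Maass gave two examples in which it saves a factor 2, and he proved that $\mathrm{LC}(\mathcal C)\le 2\lceil\log|\mathcal C|\rceil\cdot\mathrm{RLC}(\mathcal C)$. We know of no earlier example, in either model, with more than a constant gap.

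In section 2 we prove our main result: $\mathrm{LC}$ can be nearly the square of $\text{RLC-AD}$. In section 3 we show that no larger exponent is possible. In section 4 we give a polynomial gap for the predictive environment. Section 5 compares these results with earlier work.

An *example* is a pair $\langle x,b\rangle\in X\times\{0,1\}$. It is positive if $b=1$ and negative if $b=0$. A set of examples is *realizable* in a class if some member of the class is consistent with it. We write $[n]=\{1,\dots,n\}$, and $\log$ denotes the logarithm to base 2.

## 2 A QUADRATIC SAVING WITH AN ADAPTIVE ENVIRONMENT

**Theorem 2.1.** For every sufficiently large power of two $n$ there is a concept class $\mathcal C_n$ with

$$\mathrm{LC}(\mathcal C_n)=\Omega(n^2/\log n),\qquad \text{RLC-AD}(\mathcal C_n)=O(n\log^4 n),\qquad \log|\mathcal C_n|=O(n\log^3 n).$$

The main difficulty is that the class must contain every auxiliary hypothesis of the randomized learner. Each of these is then available to deterministic learners, and each is itself a possible target.

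The plan is as follows. Every node of a binary tree with $n$ leaves may carry a key from $[n]$. Against a deterministic learner the environment works through the nodes one at a time. At each node it forces about $n/\log n$ errors and then reveals the key.

A learner who knew the key of a node early could pass through its whole subtree cheaply. Counterexamples do give evidence against candidate keys, but the target may contain some noise, which makes this evidence worthless to a deterministic learner. A randomized learner places its tests at random and rarely meets the noise, so it can collect evidence throughout the subtree. For every target, auxiliary or not, only $O(\log n)$ of these searches matter.

Throughout this section $\lambda:=\log n$ and $t:=4\lambda$.

### The building blocks

A *rule* for a class $\mathcal G$ assigns to each realizable set of examples a consistent member of $\mathcal G$. The rule has *cost* at most $m$ if, for every sequence $z_1,z_2,\dots$ of examples, there are at most $m$ indices $i$ such that $\{z_1,\dots,z_{i-1}\}$ is realizable and $z_i$ contradicts the member assigned to it. The whole sequence need not be realizable.

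The class $\mathrm{PAIR}$ has two points $p^0,p^1$ and the two members $\{p^0\},\{p^1\}$. Every rule for it has cost at most 2.

The domain of $\mathrm{STACK}(a,b,\mathcal G)$ consists of disjoint copies of the domain of $\mathcal G$, one for each *slot* $(i,j)\in[a]\times[b]$. The slots with a common $i$ form a stack. To obtain a member, choose integer heights $\ell_1,\dots,\ell_a\ge0$ with sum $b$, and put a member of $\mathcal G$ into each slot $(i,j)$ with $j\le\ell_i$. These slots are *used*. All others stay empty.

**Lemma 2.2.** If $\mathcal G$ has a rule of cost at most $m$, where $m\ge1$, then $\mathrm{STACK}(a,b,\mathcal G)$ has a rule of cost $O\big((a+b\log 2b)\,m\big)$.

**Proof.** Let $S$ be realizable. Let $f_i$ be the largest $j$ such that $S$ has a positive example in slot $(i,j)$, or 0 if there is none. Let $g_i$ be the largest $j\in\{0,\dots,b\}$ such that, in each of the slots $(i,1),\dots,(i,j)$, the examples of $S$ are realizable in $\mathcal G$. The heights of a consistent member lie between these numbers. Hence $f_i\le g_i$ and $\sum f_i\le b\le\sum g_i$.

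Start with $\ell_i=f_i$. While $\sum\ell_i<b$, raise by one a smallest $\ell_i$ among those with $\ell_i<g_i$. Fill each used slot according to the rule for $\mathcal G$. The result is consistent with $S$.

As $S$ grows, the $f_i$ never decrease and the $g_i$ never increase. A contradicting example in an unused slot is positive, so it increases $\sum f_i$. This happens at most $b+1$ times. Each slot receives at most $m$ contradicting examples while it is used. It remains to count the slots that are ever used.

At most $b$ slots ever satisfy $j\le f_i$ while $S$ is realizable. Every other used slot is reached by raising, and at most $a$ of these have $j=1$. For $j\ge2$, consider the first occasion on which some height is raised from $j-1$ to $j$. At that moment every stack with $g_i\ge j$ has height at least $j-1$, so there are at most $b/(j-1)$ such stacks. No other stack can reach height $j$ later. Thus at most $a+b+b(1+\ln b)$ slots are ever used. ∎

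A *scale* is a number $k\in\{1,2,4,\dots,n\}$. For a given scale we write $q:=n/k$, and we set

$$\mathcal W_k:=\mathrm{STACK}\big(k,\,k,\,\mathrm{STACK}(tq,\,q,\,\mathrm{PAIR})\big).$$

We call the outer stacks *tracks*, the outer slots *blocks*, and the inner stacks *columns*. Thus there are $k$ tracks, each track has $k$ blocks, each block has $tq$ columns, and each column has $q$ pairs. A member of $\mathcal W_k$ uses $k$ blocks and $q$ pairs in each of them, and it contains one point of each used pair.

By Lemma 2.2, $\mathcal W_k$ has a rule of cost $O(k\lambda\cdot q\lambda)=O(n\lambda^2)$. We fix such a rule.

Next we give every column a color from $[n]$. Pairs and points inherit the color of their column. For $Y\subseteq[n]$, a track is *$Y$-good* if each of its blocks has a column with a color in $Y$.

**Lemma 2.3.** For each scale $k$ the columns can be colored so that the following hold.

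(a) For every set $Y$ of at least $k$ colors, at least $k/2$ tracks are $Y$-good.

(b) For every set $Z$ of at most $k/(2^{12}t)$ colors, every member of $\mathcal W_k$ uses at least $k/2$ blocks in which no color from $Z$ occurs.

**Proof.** Choose the colors independently and uniformly.

For (a) it suffices to treat the at most $n^k$ sets $Y$ of size $k$. A block misses $Y$ with probability $(1-k/n)^{tq}\le e^{-t}\le n^{-4}$. So a track fails to be $Y$-good with probability at most $n^{-3}$, independently of the other tracks. Hence (a) fails with probability at most $n^k\,2^k\,n^{-3k/2}$, which is at most $1/4$ for $n\ge64$.

For (b) it suffices to treat the sets $Z$ of size $z=\lfloor k/(2^{12}t)\rfloor$. There are at most $n^z\le2^k$ of them. The set of used blocks is determined by the outer heights, for which there are at most $4^k$ choices. A block contains a color from $Z$ with probability at most $tqz/n\le2^{-12}$, independently of the other blocks. Hence (b) fails with probability at most $2^k\cdot4^k\cdot2^k\cdot2^{-6k}\le1/4$. ∎

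We fix such colorings. Part (a) with $k=1$ says that every color occurs on a column of $\mathcal W_1$. Consequently:

**(W)** If a subset of the domain of $\mathcal W_1$ contains a point of every pair of some color $y$, then it includes a member of $\mathcal W_1$.

### The concept class

Take the complete binary tree with $n$ leaves. Let $|v|$ be the number of nodes in the subtree of $v$. Then $|v|<2n$ and $\sum_v|v|\le2n(\lambda+1)$.

Let $\mathrm{path}(w)$ consist of $w$ and its ancestors. The *anchors* of $w$ are the children of $w$ and the left siblings of the nodes of $\mathrm{path}(w)$. There are at most $\lambda+1$ of them. A *position* is a pair $\pi=(w,\kappa)$, where $\kappa$ assigns a color to each anchor of $w$.

The domain $X$ is the disjoint union of sets $X_v$, one for each node $v$. The set $X_v$ consists of

- a *flag* $\varphi(v,y)$ for each color $y$, and
- a *window* $W(v,\pi,k)$ for each scale $k$ and each position $\pi=(w,\kappa)$ with $v\in\mathrm{path}(w)$.

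Each window $W(v,\pi,k)$ is a separate copy of the colored domain of $\mathcal W_k$.

A *state* of $v$ is a subset of $X_v$ of one of three kinds.

1. The *empty* state.
2. The *open* state with *key* $y$ and *noise* $N$. Here $N$ is a set of pairs of color $y$ in $X_v$. We require that $|N|\le|v|$, and that $N$ has at most $n/k$ pairs in each window of scale $k$. For every pair $p$ of color $y$ in $X_v$, the state contains $p^1$ if $p\in N$ and $p^0$ otherwise. It contains nothing else.
3. The *closed* state with key $y$ and noise $N$. This is the open state together with $\varphi(v,y)$. The root has no closed states.

A *configuration* assigns a state to every node, and we identify it with the union of these states.

The position of a configuration is found by a walk from the root. As long as the current node has a child that is not closed, move to the leftmost such child. If the walk stops at $w$, the position is $(w,\kappa)$, where $\kappa$ lists the keys of the anchors of $w$. Equivalently:

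**(P)** A configuration has position $(w,\kappa)$ if and only if no node of $\mathrm{path}(w)$ is closed and every anchor $u$ of $w$ is closed with key $\kappa(u)$.

A configuration with position $(w,\kappa)$ is *complete* if some node of $\mathrm{path}(w)$ is nonempty. The class $\mathcal C_n$ consists of

- all complete configurations, and
- all sets $F\cup P$, where $F$ is an incomplete configuration with some position $\pi$, and $P$ is a member of $\mathcal W_k$ in one of the windows $W(v,\pi,k)$ for this position.

We call $P$ the *piece* of the concept.

There are at most $2n\cdot n^{\lambda+1}$ positions, so $\log|X|=O(\lambda^2)$. A concept is specified by the kinds and keys of the states, $O(n\lambda)$ noise pairs, and at most $n$ points of a piece. Hence $\log|\mathcal C_n|=O(n\lambda^3)$.

### Deterministic learners

**Lemma 2.4.** Let $\tau:=\lfloor n/(2^{12}t)\rfloor$. Then $\mathrm{LC}(\mathcal C_n)\ge(2n-1)\tau$.

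**Proof.** Since the learner is deterministic, we may produce the counterexamples first and name a consistent target afterwards. We maintain a set $S$ of committed examples. A hypothesis that contradicts $S$ is answered with an example from $S$. Every other hypothesis is answered with a new negative example in a window, which is added to $S$. The pair of this example is then called *touched*.

There is one phase for each node $w$, in postorder. A phase ends after $\tau$ new negative examples. At its end we choose a color $y_w$ with the fewest touched pairs in $X_w$. Unless $w$ is the root, we then add $\langle\varphi(w,y_w),1\rangle$ to $S$.

Consider the phase of $w$. The anchors of $w$ precede $w$ in postorder, so their chosen colors define a position $\pi=(w,\kappa)$. Let $H\in\mathcal C_n$ be consistent with $S$. We claim that $H$ includes a member of $\mathcal W_k$ in some window $W(v,\pi,k)$.

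If some $v\in\mathrm{path}(w)$ is nonempty in the configuration of $H$, apply (W) to $W(v,\pi,1)$. Otherwise the committed flags and (P) show that this configuration has position $\pi$. It is incomplete, so $H$ has a piece in such a window. This proves the claim.

Fix this window, and let $Z$ be the set of colors that already have $q=n/k$ touched pairs in it. The window is touched only in the present phase, so
$$|Z|\le\tau/q\le k/(2^{12}t).$$
By Lemma 2.3(b), $H$ meets at least $(k/2)\,q=n/2$ pairs of the window whose colors are outside $Z$. Since $n/2>\tau$, one of these pairs is untouched. We return a point of $H$ in this pair as the new negative example.

Thus no pair is touched twice, and no color has more than $n/k$ touched pairs in a window of scale $k$. The set $X_v$ is touched only during the phases of the nodes in the subtree of $v$. These are over when $y_v$ is chosen. Hence at most $\tau|v|/n\le|v|$ pairs of color $y_v$ in $X_v$ are ever touched.

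Now give each node $v$ the key $y_v$. Let its noise consist of those pairs $p$ of color $y_v$ in $X_v$ for which $\langle p^0,0\rangle\in S$. Make the root open and all other nodes closed. By the preceding paragraph these are legal states, and they form a complete configuration that is consistent with $S$. With this target the learner makes at least $\tau$ errors in each of the $2n-1$ phases.

If some phase never ends, choose the remaining keys by the same rule. This gives a target on which the learner errs forever. ∎

### The randomized learner

Fix a target and an adaptive environment. Let $\pi^*=(w^*,\kappa^*)$ be the position of the target's configuration. The learner stores the set $S$ of all examples that it has received.

Call a node $v$ *regular* if some state of $v$ is consistent with the examples of $S$ in $X_v$. A regular node has a *minimal state*, defined as follows. If $S$ has no positive example in $X_v$, it is the empty state. Otherwise all consistent states have the same key $y$. The minimal state has this key, and its noise consists of the pairs $p$ of color $y$ for which $S$ contains $\langle p^0,0\rangle$ or $\langle p^1,1\rangle$. It is closed exactly if $\langle\varphi(v,y),1\rangle\in S$.

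This noise is contained in the noise of every consistent state. Hence the minimal state is legal and consistent.

A counterexample is *structural* if it contradicts the minimal state of a regular node $v$. It makes $v$ irregular forever, or makes the minimal state nonempty, or adds a noise pair, or closes the state. So the total number of structural counterexamples is at most

$$\sum_v(|v|+3)=O(n\lambda).\tag{1}$$

The learner works in two stages. The first lasts as long as all nodes are regular.

**First stage.** Let $F$ be the configuration of minimal states, and let $\pi=(w,\kappa)$ be its position. If $F$ is complete, output $F$. Otherwise output $F\cup P$, where a fair coin decides how the piece $P$ is obtained:

- *Exhaustion.* Take the first window $W(v,\pi,k)$ whose examples are realizable in $\mathcal W_k$, and apply the rule for $\mathcal W_k$ to them.
- *Search.* Choose $v\in\mathrm{path}(w)$ uniformly, and call the procedure $\mathrm{SEARCH}_v$ described below.

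A counterexample that lies in $P$ is negative, and we call it a *piece error*. Every other counterexample of this stage contradicts $F$, so it is structural.

**Lemma 2.5.** During the first stage:

(a) The position $\pi$ never returns to a value that it has left.

(b) Either $\pi=\pi^*$, or $\mathrm{path}(w)$ contains an anchor of $w^*$.

(c) If $F$ is incomplete, the window required for exhaustion exists.

**Proof.** (a) Closed nodes stay closed and keep their keys. By (P), the position changes only when a node of $\mathrm{path}(w)$ becomes closed, and after that it cannot be $\pi$ again.

(b) A node that is closed in $F$ is closed in the target, with the same key. Compare the walks for $F$ and for the target at a node that both visit. The children that the target's walk passes over are anchors of $w^*$. If one of them is not closed in $F$, the walk for $F$ enters such an anchor. Otherwise both walks make the same move, or both stop. If they agree to the end, then $\pi=\pi^*$.

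(c) Suppose that some $v\in\mathrm{path}(w)$ is nonempty in the target's configuration. By (W), the target includes a member of $\mathcal W_1$ in $W(v,\pi,1)$. This member is consistent with the examples in that window, because they are all negative.

If there is no such $v$, then $\pi=\pi^*$ by (b), and the target's configuration is incomplete. The window of the target's piece is then suitable. ∎

**The procedure $\mathrm{SEARCH}_v$.** There is one copy for each node $v$, and it keeps its data from one call to the next. It maintains a set $Y$ of candidate keys, initially $[n]$. Its current scale $k$ is defined by $k\le|Y|<2k$. It also has a counter for each color, and all counters are set to 0 whenever a scale is entered. Put $\theta:=12(\lambda+1)$.

An *epoch* is a maximal sequence of consecutive calls of $\mathrm{SEARCH}_v$ with the same $\pi$ and $Y$. At the first call of an epoch, the procedure draws a uniformly random $Y$-good track of $W(v,\pi,k)$. In each block of this track it selects one column with a color in $Y$. It lets $P$ consist of the points $p^0$ of all pairs in the selected columns. Thus $P$ is a member of $\mathcal W_k$.

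Each call returns the current $P$. If the call leads to a piece error in a pair $p$ of color $y$, the procedure reacts as follows.

- If the error is $p^0$, it replaces $p^0$ by $p^1$ in $P$ and increases the counter of $y$. If the counter reaches $\theta n/k$, it deletes $y$ from $Y$.
- If the error is $p^1$, it deletes $y$ from $Y$.

When $Y$ becomes empty, the current *attempt* has failed, and a new attempt starts with $Y=[n]$.

**Lemma 2.6.** If $v$ is nonempty in the target's configuration, then the expected number of piece errors of $\mathrm{SEARCH}_v$ is $O(n\lambda^2)$.

**Proof.** Within one attempt, fewer than $2k$ colors are candidates at scale $k$. Each of them accounts for at most $\theta n/k$ piece errors at this scale. So an attempt has at most $2\theta n(\lambda+1)=O(n\lambda^2)$ piece errors. It suffices to show that each attempt fails with probability at most $1/2$, conditioned on everything that happened before it.

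Let $y^*$ and $N$ be the key and the noise of $v$ in the target. The attempt can fail only if $y^*$ is deleted. The target contains one point of every pair of color $y^*$ in $X_v$, and $p^1$ is offered only after $p^0$ has been refuted. Hence $y^*$ can be deleted only through its counter. During an epoch this counter grows by at most the number of pairs of $N$ in the drawn track.

Fix a scale $k$, and consider the epochs of the attempt at this scale. Let $\nu_e$ be the number of pairs of $N$ in the window of epoch $e$. Whatever the environment does,

$$\sum_e\nu_e\le3n.\tag{2}$$

To see this, call an epoch *repeated* if it has the same position as the preceding epoch at this scale. A repeated epoch follows a deletion, so there are fewer than $k$ of them. Each has $\nu_e\le n/k$. By Lemma 2.5(a), the other epochs have pairwise different windows, so they contribute at most $|N|\le2n$ together. This proves (2).

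The window of an epoch is determined before its track is drawn. By Lemma 2.3(a), the track is uniform among at least $k/2$ disjoint tracks. Conditioned on the past, it therefore contains at most $2\nu_e/k$ pairs of $N$ in expectation.

By (2), the expected total increase of the counter of $y^*$ at scale $k$ is at most $6n/k$. By Markov's inequality, the counter reaches $\theta n/k$ with probability at most $6/\theta=1/(2(\lambda+1))$. A union bound over the $\lambda+1$ scales completes the proof. ∎

**Lemma 2.7.** The expected number of errors in the first stage is $O(n\lambda^4)$.

**Proof.** By (1), it suffices to bound the expected number of rounds whose hypothesis has a piece. Such a round ends with a piece error, a structural counterexample, or success.

First consider these rounds when $\pi=\pi^*$. There are at most $(\lambda+1)^2$ windows for this position, and the rule in each of them has cost $O(n\lambda^2)$. Together with (1), this shows that exhaustion is used in $O(n\lambda^4)$ of the rounds. Each round uses exhaustion with conditional probability $1/2$. So the expected number of rounds is $O(n\lambda^4)$.

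Now consider the rounds with $\pi\ne\pi^*$. By Lemma 2.5(b), each of them calls $\mathrm{SEARCH}_u$ for an anchor $u$ of $w^*$ with conditional probability at least $1/(2(\lambda+1))$. There are at most $\lambda+1$ such anchors, and all are nonempty in the target. By Lemma 2.6 and (1), the expected number of these calls is $O(n\lambda^3)$. So the expected number of rounds is again $O(n\lambda^4)$. ∎

**Second stage.** Suppose that a node $v$ becomes irregular. Then the target has a piece in some window $W(v,\pi^*,k)$, and it has no other points in $X_v$. All other nodes stay regular.

The empty state of $v$ is inconsistent with $S$, so $S$ has a positive example in $X_v$. The window of this example tells the learner $\pi^*$ and $k$. The learner adds to $S$ the correct examples $\langle\varphi(u,\kappa^*(u)),1\rangle$ for all anchors $u$ of $w^*$.

From now on it forms $F$ from the empty state at $v$ and the minimal states elsewhere. All nodes of $\mathrm{path}(w^*)$ are empty in $F$. By (P), $F$ is an incomplete configuration with position $\pi^*$. The learner outputs $F\cup P\in\mathcal C_n$, where $P$ is given by the rule for $\mathcal W_k$ in $W(v,\pi^*,k)$.

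Each counterexample is structural, or it lies in this window and contradicts $P$. So the second stage has $O(n\lambda^2)$ errors.

**Proof of Theorem 2.1.** The size of $\mathcal C_n$ was estimated after its definition. Lemma 2.4 gives the deterministic lower bound. Lemma 2.7 and the bound for the second stage give the randomized upper bound. ∎

**Remark 2.8.** All probability estimates were conditioned on the entire past. The upper bound therefore remains valid if the environment sees every coin toss as soon as it is made, including those that determine the current hypothesis.

## 3 THE LIMITS OF RANDOMIZATION WITH AN ADAPTIVE ENVIRONMENT

**Theorem 3.1.** Let $\mathcal C$ be a finite concept class with $|\mathcal C|>1$, and let $R=\text{RLC-AD}(\mathcal C)$. Then

$$\mathrm{LC}(\mathcal C)\le(2R+1)\cdot\min\{R,\ \ln|\mathcal C|\}.$$

**Proof.** Let $K$ be the largest size of a minimal unrealizable set of examples. This is the strong consistency dimension of [BCGS], also called the dual Helly number.

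*Step 1: $K\le2R+1$.* Let $\{z_1,\dots,z_K\}$ be a minimal unrealizable set. Let $C_i\in\mathcal C$ be consistent with all its examples except $z_i$. For the target $C_i$, the environment looks up the first $z_j$ that contradicts the hypothesis. It returns $z_j$ if $j\ne i$, and otherwise it returns any counterexample.

Fix a deterministic learner, and imagine answering it always with the first contradicting $z_j$. Let $s_i\le\infty$ be the first round in which $z_i$ is used. With target $C_i$ the learner makes at least $s_i-1$ errors. The finite $s_i$ are distinct, so the average over $i$ is at least $(K-1)/2$. Averaging over the coins of a randomized learner gives $R\ge(K-1)/2$.

*Step 2: for every distribution $\mu$ on $\mathcal C$ there is an $H_\mu\in\mathcal C$ such that each example contradicting $H_\mu$ contradicts a $\mu$-fraction of at least $1/K$ of the class.* Let $U$ be the set of examples that contradict a fraction of less than $1/K$. By the union bound, every subset of $U$ with at most $K$ elements is realizable. Hence $U$ is realizable. Take $H_\mu$ consistent with $U$.

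If $\mu$ is always the uniform distribution on the concepts that are still consistent, this gives the bound $\mathrm{LC}(\mathcal C)\le K\ln|\mathcal C|$ of [BCGS].

*Step 3: $\mathrm{LC}(\mathcal C)\le KR$.* Let $B$ be a randomized algorithm with at most $r$ expected errors for every target and every adaptive environment. Our deterministic learner keeps the list $L$ of the counterexamples that it has received, in order.

For each deterministic $A$, it simulates $A$ and answers each hypothesis with the first contradicting example in $L$. The simulation stops at the first hypothesis $H_A$ that is consistent with $L$. Let $t_A$ be the number of answers given.

For fixed $L$, these answers are those of an adaptive environment for the true target. Hence $\mathbf E_{A\sim B}[t_A]\le r$. In particular $H_A$ exists almost surely.

The learner outputs $H_\mu$, where $\mu$ is the distribution of $H_A$. Appending the resulting counterexample to $L$ does not change any earlier simulated answer. It increases $t_A$ whenever it contradicts $H_A$, so it increases $\mathbf E[t_A]$ by at least $1/K$. Thus there are at most $Kr$ errors. Let $r$ decrease to $R$. ∎

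**Corollary 3.2.** The least $\alpha$ such that $\mathrm{LC}(\mathcal C)=O(\text{RLC-AD}(\mathcal C)^\alpha)$ for all finite concept classes is $\alpha=2$. More precisely, $R_n:=\text{RLC-AD}(\mathcal C_n)$ tends to infinity, and

$$\mathrm{LC}(\mathcal C_n)=\Omega\!\left(\frac{R_n^2}{\log^9R_n}\right),\qquad \mathrm{LC}(\mathcal C_n)=\Omega\!\left(\frac{R_n\log|\mathcal C_n|}{\log^8R_n}\right).$$

So both bounds of Theorem 3.1 are attained, up to logarithmic factors, by the same classes.

**Proof.** Theorems 2.1 and 3.1 give $\log R_n=\Theta(\log n)$. Now substitute the three estimates of Theorem 2.1. ∎

## 4 THE POWER OF RANDOMIZATION WITH A PREDICTIVE ENVIRONMENT

The proof of Lemma 2.6 needs the environment to be ignorant of the tracks that will be drawn later. A much simpler class shows that randomization gives a polynomial saving even without this assumption.

**Theorem 4.1.** For every $s\ge2$ there is a concept class $\mathcal D_s$ over a domain of size $s^3$ with

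$$\mathrm{LC}(\mathcal D_s)\ge s^3-s^2,\qquad \mathrm{RLC}(\mathcal D_s)\le\tfrac52s^2.$$

**Proof.** The domain consists of $s$ ordered levels with $s^2$ points each. A level is *full* in a set if the set has exactly $s$ points in it. A set belongs to $\mathcal D_s$ if it has at most $s$ points in each level and its first non-full level, if there is one, is nonempty.

Against a deterministic learner we treat the levels in order. As in Lemma 2.4, we repeat a committed example whenever the hypothesis contradicts one. Suppose that $s$ positive examples have been committed in each level before level $j$. Then every consistent hypothesis has a point in level $j$, and we return it as a negative example. After $s^2-s$ such steps we commit the remaining $s$ points of the level as positive. This forces $s(s^2-s)$ errors for a target in which all levels are full.

The randomized learner orders each level uniformly at random. Let $Q$ be the set of positive counterexamples so far. If $Q\in\mathcal D_s$, it outputs $Q$. Otherwise the first non-full level $j$ of $Q$ is empty. All earlier levels are then full in the target, so the target has a point in level $j$. The learner outputs $Q\cup\{x\}\in\mathcal D_s$, where $x$ is the first point of level $j$ that has not been refuted.

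There are at most $s^2$ positive counterexamples. Every negative counterexample precedes the first target point in the order of its level. This holds for each outcome of the coins and each environment.

If the target has $m\ge1$ points in a level, the expected number of points before the first of them is $(s^2-m)/(m+1)$. This is less than $s$ for a full level, and it is always less than $s^2/2$. Negative counterexamples occur only in full levels of the target and in its first non-full level. So the expected total is at most $s^2+s\cdot s+s^2/2$. ∎

**Remark 4.2.** By Theorems 3.1 and 4.1, the optimal exponent for the predictive environment lies between $3/2$ and $2$. We have not determined it.

## 5 COMPARISONS WITH OTHER MODELS AND RESULTS

The general bounds for $\mathrm{LC}$ closest to Theorem 3.1 are those of Balcázar, Castro, Guijarro and Simon [BCGS], Chase and Freitag [CF], and Hanneke, Livni and Moran [HLM]. The voting argument in Step 2 comes from this line of work. In [HLM] it is shown that $\mathrm{LC}(\mathcal C)=O(dK\log K)$, where $d$ is the Littlestone dimension. Since $d\le2R$ by [M, Theorem 2.6], this bound and Step 1 already give $\mathrm{LC}(\mathcal C)=O(R^2\log R)$.

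Theorem 3.1 is thus a modest sharpening, and the main new result is the separation in Theorem 2.1. Classes with $\mathrm{LC}=\Omega(dK)$ were known before (see [HLM]). But the standard example, a product of $d$ classes of $K$ singletons, is equally hard for randomized learners up to a constant factor.

A quadratic gap is also known in a different on-line model. Filmus, Hanneke, Mehalel and Moran [FHMM] prove one for multiclass prediction with bandit feedback. Our use of many candidates, each with a budget of exceptions, is in the spirit of their work. In their model the environment picks the instance without seeing the random prediction, and the predictions need not come from the class. In our model the environment sees the whole hypothesis, and every hypothesis is a possible target. The stacks and the tree of keys are needed to meet these two requirements.

For decision trees, a nearly quadratic gap between deterministic and zero-error randomized complexity was obtained by Ambainis et al. [ABB+] with pointer functions. Our windows are indexed by keys, so that one positive example discloses all of them, and this resembles their use of pointers. However, a decision tree selects the point that it inspects, whereas here the environment selects it.

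Finally, one can weaken the environment instead of strengthening the learner. With an oblivious sequence of examples [M] or with random counterexamples [AD], $O(\log|\mathcal C|)$ expected errors suffice. With the symmetric counterexample generators of Braverman et al. [BLM+], $O(d)$ expected errors suffice. Already for the class of singletons these bounds are exponentially smaller than $\mathrm{LC}$, or smaller still. Theorem 3.1 shows that gains of this size depend on the restriction of the environment. Corollary 3.2 shows that the largest gain from randomization alone is quadratic, up to logarithmic factors.

## References

[A] D. Angluin, Queries and concept learning, *Machine Learning*, **2**, 1988, 319–342.

[ABB+] A. Ambainis, K. Balodis, A. Belovs, T. Lee, M. Santha, J. Smotrovs, Separations in query complexity based on pointer functions, *Journal of the ACM*, **64**, 2017.

[AD] D. Angluin, T. Dohrn, The power of random counterexamples, Proc. of ALT 2017.

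[BCGS] J. L. Balcázar, J. Castro, D. Guijarro, H. U. Simon, The consistency dimension and distribution-dependent learning from queries, *Theoretical Computer Science*, **288**, 2002, 197–215.

[BLM+] M. Braverman, R. Livni, Y. Mansour, S. Moran, K. Nissim, Learning from equivalence queries, revisited, 2026, arXiv:2604.04535.

[CF] H. Chase, J. Freitag, Bounds in query learning, Proc. of COLT 2020, arXiv:1904.10122.

[FHMM] Y. Filmus, S. Hanneke, I. Mehalel, S. Moran, Bandit-feedback online multiclass classification: variants and tradeoffs, Proc. of NeurIPS 2024, arXiv:2402.07453.

[HLM] S. Hanneke, R. Livni, S. Moran, Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games, Proc. of COLT 2021, arXiv:2102.01646.

[L] N. Littlestone, Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm, *Machine Learning*, **2**, 1988, 285–318.

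[M] W. Maass, On-line learning with an oblivious environment and the power of randomization, Proc. of COLT 1991, 167–175.
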